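# A Short Proof for Quadratic Minimization over a Ball and a Slab

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhang proved that the trust region subproblem of a nonlinear program with one equality constraint can be solved in polynomial time. The subproblem is to minimize a possibly indefinite quadratic function over the intersection of a ball and a slab. We give a short proof of this theorem by directly rounding a semidefinite programming (SDP) relaxation that Burer and Anstreicher showed to be exact. Every feasible matrix of the relaxation is turned into a feasible point with no larger objective value, using Gaussian elimination and at most three square roots. For rational data, this gives a feasible $\epsilon$-optimal point in time polynomial in the input length and $\log(1/\epsilon)$. The same rounding proves Ye and Zhang's theorem on complementary linear constraints, without its assumption on the dual problem.

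**Keywords:** Trust region subproblem, SDP relaxation, second order cone, rounding.

# 1 Introduction

The subject of this paper is the problem

$$\begin{array}{lll} (TR) & \text{minimize} & q_0(x)=x^TQ_0x-2b_0^Tx \\ & \text{subject to} & \|x\|\le 1, \quad l\le c^Tx\le u, \end{array}$$

where $Q_0$ is any symmetric matrix and $l\le u$. The trust region method of Celis, Dennis and Tapia [6] solves a problem of this form at each iteration when there is one equality constraint.

Sturm and Zhang [13] gave an exact SDP relaxation for a ball with one linear inequality. Ye and Zhang [14, Theorem 2] did the same for two complementary inequalities, by a case analysis of a primal-dual optimal pair. They combined that result with a parameterized problem and an enumeration of Lagrange multipliers to reach their concluding theorem [14, Theorem 5]: $(TR)$ is solvable in polynomial time. They also asked whether $(TR)$ has an exact SDP relaxation.

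Later proofs follow two routes. Burer and Anstreicher [4] answered the question affirmatively, through an analysis of extreme points that builds on [13, 14]. Burer and Yang [5] extended their result to any number of constraints whose hyperplanes do not meet in the ball; see also the exposition [3]. On the other route, Bienstock and Michalka [2] and Hsia and Sheu [10] handle any fixed number of linear constraints by enumerating faces and local minimizers. This rests on the structure of the minimizers of the ordinary trust region subproblem, including the local non-global one studied by Martínez [11]. Bienstock [1] covers any fixed number of quadratic constraints, one of them ellipsoidal, by adapting a construction of Barvinok.

Our contribution is a simpler proof for $(TR)$; the theorem and the relaxation are known. The proof has two steps. A feasible matrix splits explicitly into two feasible points and a remainder parallel to the slab (Lemma 2). Such a remainder can be removed by one move along a line (Lemma 1). There is no use of duality, optimality conditions, rank bounds, eigenvalues or perturbation. The only outside result, apart from elementary linear algebra, is that a well-bounded SDP can be solved to any accuracy in polynomial time.

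Several ingredients are borrowed. Subtracting $Xaa^TX/(a^TXa)$ from a matrix $X$, and moving along a vector of the remainder to the boundary of the second order cone, both come from [13, 14]. The two-point identity that ends Lemma 2 is the plane rotation behind the rank-one decomposition in [13]. Adding a multiple of the ball constraint to the objective and then moving to the sphere is a standard device; see [9], [10, Theorem 4] and, for the related S-lemma, [12]. What appears to be new is the splitting in Lemma 2 and the direct rounding that it permits.

Section 2 contains the exactness proofs, and Section 3 deduces the complexity bound.

**Notations:** Vectors in $\Re^{n+1}$ are written $z=(z_0,\bar z)$, and $e_0=(1,0)$. For symmetric matrices, $G[z]=z^TGz$ and $G\bullet X=\operatorname{tr}(GX)$. We put

$$SOC=\{z \mid z_0\ge\|\bar z\|\},\qquad J=\begin{bmatrix}1&0\\0&-I\end{bmatrix},\qquad M=\begin{bmatrix}0&-b_0^T\\-b_0&Q_0\end{bmatrix}.$$

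Thus $M[(1,x)]=q_0(x)$, and $J[z]\ge0$ if and only if $z$ or $-z$ lies in $SOC$.

# 2 Exact SDP relaxations

## 2.1 A rounding lemma

Let $C\subseteq\Re^{n+1}$ be a cone containing $0$, not necessarily convex, and let $N$ be a subspace with $C+N=C$. Put $K=C\cap SOC$. In the applications, $C$ describes the linear constraints and $N$ consists of the directions that leave their values unchanged.

**Lemma 1** *Let $X=\sum_{v\in V}\rho_v vv^T$, where $V$ is a finite list of nonzero vectors in $K\cup N$ and all $\rho_v>0$. If $X_{00}=1$ and $J\bullet X\ge0$, then one can construct $y$ with $(1,y)\in K$ and $q_0(y)\le M\bullet X$.*

**Proof.** Let $H=M-(M\bullet X)e_0e_0^T$, so that $H\bullet X=0$. It suffices to find a nonzero $z\in K$ with $H[z]\le0$ and take $y=\bar z/z_0$.

Let $V_+$ consist of the $v\in V$ with $J[v]\ge0$, and $V_-$ of the others. Then $V_-\subseteq N$. Since $N\subseteq C$, we may change signs so that $V_+\subseteq K$. If $H[v]\le0$ for some $v\in V_+$, take $z=v$.

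Otherwise $H\bullet X=0$ shows that $V_-$ is nonempty, and then $J\bullet X\ge0$ shows that $J[v]>0$ for some $v$. Let $\mu>0$ be the maximum of $J[v]/H[v]$ over $V_+$, attained at $p$, and set $G=\mu H-J$. We have

$$G[p]=0,\qquad G[v]\ge0\ \text{ for } v\in V_+,\qquad G\bullet X\le0 .$$

Hence $G[w]\le0$ for some $w\in V_-$. Choose the sign of $w$ so that $p^TGw\le0$. Then $G[p+sw]\le0$ for all $s\ge0$.

Since $J[p]>0>J[w]$, the ray $p+sw$ avoids $0$ and leaves $SOC$ at a point $z$ with $J[z]=0$. This point lies in $K$ because $w\in N$, and $\mu H[z]=G[z]\le0$.

**Q.E.D.**

## 2.2 Two parallel linear constraints

Let $F$ be the feasible set of $(TR)$, and let $a_1=(u,-c)$ and $a_2=(-l,c)$. The relaxation of [4] is

$$\begin{array}{lll} (TRSP) & \text{minimize} & M\bullet X \\ & \text{subject to} & J\bullet X\ge0,\quad a_1^TXa_2\ge0 \\ & & Xa_1\in SOC,\quad Xa_2\in SOC \\ & & X_{00}=1,\quad X\succeq0 . \end{array}$$

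For $y\in F$, the matrix $(1,y)(1,y)^T$ is feasible and has objective value $q_0(y)$.

**Lemma 2** *Every feasible $X$ of $(TRSP)$ can be written as*

$$X=\rho_+\begin{bmatrix}1\\x_+\end{bmatrix}\begin{bmatrix}1\\x_+\end{bmatrix}^T+\rho_-\begin{bmatrix}1\\x_-\end{bmatrix}\begin{bmatrix}1\\x_-\end{bmatrix}^T+\begin{bmatrix}0&0\\0&W\end{bmatrix}$$

*with $x_\pm\in F$, $\rho_\pm>0$, $W\succeq0$ and $Wc=0$.*

**Proof.** Write $X=\begin{bmatrix}1&x^T\\x&xx^T+\Sigma\end{bmatrix}$, where $\Sigma\succeq0$. Put $t=c^Tx$ and $\delta=\sqrt{c^T\Sigma c}$. The first four constraints read

$$\|x\|^2+\operatorname{tr}\Sigma\le1, \tag{1}$$

$$\delta^2\le(u-t)(t-l), \tag{2}$$

$$\|(u-t)x-\Sigma c\|\le u-t, \tag{3}$$

$$\|(t-l)x+\Sigma c\|\le t-l. \tag{4}$$

In particular $x\in F$. If $\delta=0$, then $\Sigma c=0$, and we take $x_\pm=x$, $\rho_\pm=1/2$ and $W=\Sigma$.

If $\delta>0$, set $d=\Sigma c/\delta$ and $W=\Sigma-dd^T$. Then $c^Td=\delta$ and $Wc=0$, and $W\succeq0$ by the Cauchy–Schwarz inequality. From (1) and (2) we get $\|x\|^2+\|d\|^2\le1$ and $l<t<u$, so $x$ is interior to $F$.

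Let $s>0$ be the largest number with $x+sd\in F$. We claim that $x-d/s\in F$ as well. Since $c^T(x-d/s)=t-\delta/s<u$, it remains to check that $\|x-d/s\|\le1$ and $\delta/s\le t-l$.

**Case 1.** $c^T(x+sd)=u$. Here $s=(u-t)/\delta$. So $x-d/s=x-\Sigma c/(u-t)$ lies in the ball by (3), and $\delta/s=\delta^2/(u-t)\le t-l$ by (2).

**Case 2.** $\|x+sd\|=1$. The equation $\|x+\xi d\|^2=1$ has roots $s$ and $-s'$, where $ss'=(1-\|x\|^2)/\|d\|^2\ge1$. So $1/s\le s'$, and $x-d/s$ lies in the ball. By (4), the point $x+\frac{\delta}{t-l}d$ also lies in the ball, which gives $\delta/(t-l)\le s$.

This proves the claim. Now take

$$x_+=x+sd,\qquad x_-=x-d/s,\qquad \rho_+=\frac1{1+s^2},\qquad \rho_-=\frac{s^2}{1+s^2}.$$

Then $\rho_++\rho_-=1$, $\ \rho_+x_++\rho_-x_-=x$ and $\rho_+x_+x_+^T+\rho_-x_-x_-^T=xx^T+dd^T$, as required.

**Q.E.D.**

**Theorem 1** *From any feasible $X$ of $(TRSP)$ one can construct $y\in F$ with $q_0(y)\le M\bullet X$, using $O(n^3)$ arithmetic operations and comparisons and at most three square roots. Hence $(TR)$ and $(TRSP)$ have the same optimal value, and an optimal $X$ yields an optimal $y$.*

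**Proof.** Let $C=\{z\mid a_1^Tz\ge0,\ a_2^Tz\ge0\}$ and $N=\{(0,w)\mid c^Tw=0\}$. Then $C+N=C$, and $(1,y)\in K$ means $y\in F$.

Apply Lemma 2, and use symmetric Gaussian elimination to write $W=\sum_j\rho_jw_jw_j^T$ with $\rho_j>0$, $w_j\neq0$ and at most $n$ terms. Since $c^TWc=0$, each $(0,w_j)$ lies in $N$. Now apply Lemma 1. Square roots are needed only for $\delta$, for $s$, and for the exit point in Lemma 1.

**Q.E.D.**

## 2.3 Complementary linear constraints

This subsection is not needed for $(TR)$. It shows that Lemma 1 also gives the other exactness theorem on which the original proof relied. For arbitrary $a_1,\dots,a_m\in\Re^{n+1}$, let

$$C=\{z\mid a_i^Tz\ge0\ \text{ for all } i,\quad (a_i^Tz)(a_j^Tz)=0\ \text{ for } i\ne j\}.$$

Let $(CL)$ be the problem of minimizing $q_0(x)$ subject to $\|x\|\le1$ and $(1,x)\in C$. Its relaxation is

$$\begin{array}{lll} (CLSP) & \text{minimize} & M\bullet X \\ & \text{subject to} & Xa_i\in SOC\ \text{ for all } i,\quad a_i^TXa_j=0\ \text{ for } i\ne j \\ & & J\bullet X\ge0,\quad X_{00}=1,\quad X\succeq0 . \end{array}$$

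**Theorem 2** *From any feasible $X$ of $(CLSP)$ one can construct a feasible $y$ of $(CL)$ with $q_0(y)\le M\bullet X$, using polynomially many arithmetic operations and comparisons and at most one square root. Hence the two problems have the same optimal value, and an optimal $X$ yields an optimal $y$.*

**Proof.** Let $N=\{z\mid a_i^Tz=0 \text{ for all } i\}$. The constraints say that each $Xa_i$ lies in $K=C\cap SOC$. Put

$$W=X-\sum_{i:\ Xa_i\ne0}\frac{(Xa_i)(Xa_i)^T}{a_i^TXa_i}.$$

The $a_i$ are pairwise orthogonal for the semi-inner product defined by $X$. Therefore $Wa_i=0$ for all $i$, and $W\succeq0$ by Bessel's inequality. Gaussian elimination splits $W$ into rank-one terms with vectors in $N$, and Lemma 1 applies.

**Q.E.D.**

The case $m=2$ gives [14, Theorem 2]. The complementary dual solution assumed there is not needed.

# 3 The trust region subproblem and conclusions

For a nonlinear program with a single constraint $h(x)=0$, the subproblem of [6] minimizes a quadratic function of the step $d$ subject to

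$$\|d\|\le\Delta_k,\qquad |h(x^k)+\nabla h(x^k)^Td|\le\xi_k .$$

The substitution $d=\Delta_kx$ turns it into $(TR)$. Optimal solutions can be irrational, so, as with the SDP-based procedure of [14], solving means solving to any prescribed accuracy.

We use the following theorem of Grötschel, Lovász and Schrijver [8], as formulated in [7, Theorem 1.1].

*Consider an SDP with rational data. Suppose that a rational feasible point $X^\circ$ and rationals $r,R>0$ are given such that, within the affine space defined by the equations, the feasible set contains the ball of radius $r$ about $X^\circ$ and lies in the ball of radius $R$ about $X^\circ$. Then a rational feasible $\epsilon$-optimal point can be found in time polynomial in the length of the data and of $X^\circ$, in $\log(R/r)$, and in $\log(1/\epsilon)$.*

This covers $(TRSP)$, because $z\in SOC$ is equivalent to $\begin{bmatrix}z_0&\bar z^T\\ \bar z&z_0I\end{bmatrix}\succeq0$.

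**Theorem 3** *Given rational data for $(TR)$ and a rational $\epsilon\in(0,1)$, one can either report that $F$ is empty or find a rational $y\in F$ with $q_0(y)\le\min_Fq_0+\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$.*

**Proof.** We solve $(TRSP)$ to accuracy $\epsilon/2$ and apply Theorem 1. Only the routine bounds on precision need checking. Below, "poly" denotes a polynomial in the input length.

If $c=0$, the slab is empty or redundant, and a redundant slab can be replaced by $-2\le x_1\le2$. So let $c\ne0$. The point of the slab nearest the origin is $\hat x=\tau c/\|c\|^2$, where $\tau$ is the point of $[l,u]$ nearest $0$. If $\|\hat x\|\ge1$, then $F$ is empty or equals $\{\hat x\}$. Assume therefore that $\|\hat x\|<1$.

If $l<u$, a step of length $2^{-\mathrm{poly}}$ from $\hat x$ into the slab gives a rational interior point $x^\circ$ of $F$. Let $X^\circ$ be the matrix with $x=x^\circ$ and $\Sigma=\eta I$, in the notation of Lemma 2. The inequalities (1)–(4) are strict at $\eta=0$. So for a suitable $\eta=2^{-\mathrm{poly}}$, they and $X^\circ\succ0$ hold with margin $2^{-\mathrm{poly}}$.

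If $l=u$, the constraints involving $a_1=-a_2$ amount to the equation $Xa_1=0$. We impose that equation instead, take $x^\circ=\hat x$, and replace $I$ by the projector onto $c^\perp$.

In both cases we may take $r=2^{-\mathrm{poly}}$. Every feasible $X$ has trace at most $2$, so we may take $R=2^{\mathrm{poly}}$. We thus obtain a rational feasible $X$ with $M\bullet X\le\min_Fq_0+\epsilon/2$.

Now apply Theorem 1 to $X$. The matrix $W$ is rational, so its elimination takes polynomial time. All other numbers in the construction are given by fixed formulas in a field of degree at most $8$ over the rationals, and can be compared exactly in polynomial time. The result is a point $y\in F$ with $q_0(y)\le\min_Fq_0+\epsilon/2$.

Finally, $F$ contains a ball of radius $\theta2^{-\mathrm{poly}}$ about $(1-\theta)y+\theta x^\circ$ for $0<\theta<1$, relative to the hyperplane if $l=u$. Take $\theta=\epsilon2^{-\mathrm{poly}}$ and round to a rational point of that ball. Since $q_0$ has Lipschitz constant at most $2(\|Q_0\|+\|b_0\|)$ on the unit ball, this costs at most $\epsilon/2$.

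**Q.E.D.**

Theorem 3 is [14, Theorem 5], with no Slater or nondegeneracy assumption. Because the rounding accepts any feasible matrix, an approximate solution of the relaxation is enough, and no rank or active constraint has to be identified. The argument does not reprove the more general results of [1, 2, 5, 10], and it bypasses the trajectory results of [14, Section 3]. It would be interesting to know whether a splitting like Lemma 2 gives an equally short proof for the non-intersecting constraints of [5].
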